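\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\DReg}{\textnormal{D-Regret}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Unknown Path-length in Non-stationary\\ Linear Bandits with Reactive Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-stationary linear bandits whose regression parameter may react to past arms and rewards, and whose path-length $P_T$ is unknown. For parameters fixed in advance, the minimax dynamic regret is known to be attainable without knowing $P_T$. We show that this fails for reactive parameters, and we determine what is attainable instead, up to logarithmic factors, in the dimension $d$, the horizon $T$ and $P_T$. An algorithm with regret $B\ge d\sqrt T$ on stationary instances must incur, and need only incur, dynamic regret
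\[
\min\Big\{T,\ B+d^{2/3}T^{2/3}P_T^{1/3}+d^{4/5}TP_T^{2/5}B^{-3/5}+dTP_T/B\Big\}.
\]
In particular, $\sqrt T$ stationary regret forces $T^{7/10}$ regret at constant path-length. We also determine the trade-off for standard Gaussian noise. There a parameter-free algorithm attains the minimax rate plus $\Ot(d^{1/5}T^{3/5})$ for every $P_T$, and this additive term is necessary. The algorithm re-measures its own predictions at random times and restarts when they prove inaccurate. The lower bound uses a parameter that moves just enough to cancel what the learner has inferred about it.
\end{abstract}

\section{Introduction}
A bandit learner sees only the reward of the arm it pulls, so it has to pay for all of its information. In stochastic linear bandits the arms form a set $\X\subseteq\R^d$, and the mean reward is an unknown linear function of the arm. If this function never changes, the minimax regret over $T$ rounds is $d\sqrt T$ up to logarithmic factors~\citep{APS11,LS20}.

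The non-stationary model of \citet{CSZ19} lets the function change. Pulling $X_t$ in round $t$ gives a reward with mean $X_t^\top\theta_t$. The performance and the amount of change are measured by the dynamic regret and the path-length,
\[
\DReg_T=\sum_{t=1}^T\max_{x\in\X}\,(x-X_t)^\top\theta_t,
\qquad P_T=\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|_2 .
\]
When a bound $P_T\le P$ is given, the minimax rate is the smaller of $T$ and
\[
\mathsf M(P)=d\sqrt T+d^{2/3}T^{2/3}P^{1/3}.
\]
\citet{ZZJZ21} proved $\Ot(T^{3/4}P_T^{1/4})$ bounds for restarted UCB,\footnote{$\Ot(\cdot)$ hides absolute constants and powers of $\log T$. We omit $d$ when discussing only the exponents of $T$ and $P_T$.} and asked whether the optimal rate can be reached with no prior information. The answer is yes if $\theta_1,\dots,\theta_T$ are fixed before the game~\citep{WL21,HLT23}.

However, a standard motivation for drift is a user whose taste changes with what she was shown and how much she liked it. Such a parameter is \emph{reactive}: it depends on past arms and rewards, as if chosen by an adaptive adversary. Reactivity does not affect the minimax rate when $P$ is known. To our knowledge, the question for unknown $P$ was open even with a constant number of arms.

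We settle it by finding all attainable guarantees. For $B\in[d\sqrt T,T]$, let
\begin{align}
\Phi_B(P)&=\min\Big\{T,\ B+d^{2/3}T^{2/3}P^{1/3}+\frac{d^{4/5}TP^{2/5}}{B^{3/5}}+\frac{dTP}{B}\Big\},\label{eq:Phi}\\
\Psi_B(P)&=\min\Big\{T,\ B+d^{2/3}T^{2/3}P^{1/3}+\min\Big\{\frac{d^{4/5}TP^{2/5}}{B^{3/5}},\frac{d^{2/3}T}{B^{1/3}}\Big\}\Big\}.\label{eq:Psi}
\end{align}
Our first contribution is an algorithm that, for any chosen $B$, has regret $\Ot(\Phi_B(P_T))$ under sub-Gaussian noise. The bound improves to $\Ot(\Psi_B(P_T))$ if the noise variance is known. Our second contribution is the converse for $d\ge2$. The worst-case regret of every algorithm, as a function of $P$, lies above a constant multiple of some $\Phi_B$, and above a constant multiple of some $\Psi_B$ under standard Gaussian noise. Three consequences follow.
\begin{itemize}
\item No algorithm is minimax optimal at all path-lengths. Subject to $\Ot(\sqrt T)$ stationary regret, the optimal regret for $P_T\le1$ is $T^{7/10}$, compared with $T^{2/3}$ for parameters fixed in advance.
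\item With known variance, one algorithm has regret $\Ot(\mathsf M(P_T)+d^{1/5}T^{3/5})$ for every $P_T$. It is therefore minimax optimal whenever $P_T\ge T^{-1/5}$. The additive term cannot be reduced.
\item With arbitrary sub-Gaussian noise, one algorithm is minimax optimal on the range $1\le P_T\le\sqrt{dT}$. For fixed $d$, the exponent of $T$ in the upper endpoint cannot be raised.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} gives the algorithm and the theorems, Section~\ref{sec:analysis} proves them, and Section~\ref{sec:conclusion} concludes. Standard tools are collected in Appendix~\ref{app}.

\section{Related Work}\label{sec:related}
Multi-armed bandits with a known amount of change were analyzed by \citet{GM11} and \citet{BGZ14}. Later, \citet{AGO19} and \citet{CLLW19} removed this knowledge by launching checks of many lengths at random times. We borrow that scheduling idea.

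For linear bandits, \citet{CSZ19} proved the minimax lower bound and proposed sliding windows. Weighting~\citep{RVC19,WZZ26} and restarting~\citep{ZZJZ21} followed. These methods treat unknown $P_T$ by the bandits-over-bandits mechanism, at an additive cost of order $T^{3/4}$. \citet{WL21} obtained the optimal dependence on $T$ and $P_T$ without prior information, and \citet{HLT23} gave another nearly minimax parameter-free method. \citet{HYZZ26} allow history-dependent arm sets and prove an $\Ot(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$ bound for known $P_T$. These last three results assume that the parameter sequence is fixed in advance. We keep the fixed arm set of~\citep{ZZJZ21,WL21} and drop that assumption.

The closest negative results are due to \citet{MZ21} and \citet{QW26}. They show that, with adversarial losses, an adaptive adversary prevents optimal switching regret for all numbers of switches at once. \citet{Zha26} quantifies adaptation costs for noiseless bandits fixed in advance. The term $dTP/B$ in~\eqref{eq:Phi} is an inverse trade-off of the kind seen in these works and in~\citep{GM11}. The term with $P^{2/5}$ has a different cause, namely that the parameter can respond to the reward noise. Our construction is inspired by the insider of \citet{Kyle85}, whose trades have conditional mean zero given the public history. \citet{Jin26} also uses the learner's posterior in a lower bound, to select arm sets for a stationary parameter.

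Several ingredients of our algorithm are known. Sampling in inverse proportion to estimated gaps, on top of online regression, comes from~\citep{AL99,FR20}. The regression rate $T^{1/3}P^{2/3}$ is due to \citet{BW21}, and the optimal factor $d^{1/3}$ to \citet{Li26}. We include a short proof of the version we need, using dyadic features of time in the spirit of~\citep{ZCP23}. That a squared error can be measured more accurately than the function itself can be estimated is familiar from adaptive confidence sets~\citep{RV06}. What is new in the upper bound is a way to make this measurement, at small regret, while the function reacts to it.

\section{Our Results}\label{sec:results}
We describe the model and the algorithm, and then state the upper and lower bounds.

\subsection{Problem Setup}
\paragraph{Setting.} The learner knows $T$ and a nonempty compact arm set $\X$. In round $t$ the environment chooses a hidden $\theta_t$. The choice may be random and may depend on everything that happened in earlier rounds. The learner then uses fresh randomness to choose $X_t\in\X$, and observes $r_t=X_t^\top\theta_t+\eta_t$. Thus $P_T$ is a random variable. The gap of an arm is $\Delta_t(x)=\max_{x'\in\X}(x'-x)^\top\theta_t$.

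\paragraph{Assumptions.} All arms and parameters lie in the Euclidean unit ball $\BB$ of $\R^d$, and $T\ge\max\{2,d^2\}$. Let $\mathcal F_t$ contain everything determined before $\eta_t$, including $\theta_t$ and $X_t$. We assume $\E[e^{\lambda\eta_t}\mid\mathcal F_t]\le e^{\lambda^2/2}$ for all $\lambda\in\R$. We say that the \emph{variance is known} if moreover $\E[\eta_t^2\mid\mathcal F_t]=\varsigma^2$ for a known constant $\varsigma$.

Throughout, $\iota=\lceil C_0\log(2T)\rceil$ for a sufficiently large absolute constant $C_0$, and $\kappa=\sqrt{2\iota}$.

\subsection{RestartAudit Algorithm}
RestartAudit runs in epochs. Each epoch has an exploration budget $b$, which starts at $B$ and doubles at every restart. An epoch consists of \emph{steps}. Step $s$ begins with a \emph{main round} $t_s$, and may continue with a few rounds that re-measure earlier predictions.

\paragraph{Estimator.} The main rounds of an epoch are fed to a fresh copy of the following forecaster, with $Y=1+\kappa$.

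\begin{lemma}\label{lem:forecast}
For every $Y\ge1$ there is a forecaster that outputs $\thh_s\in\BB$ before seeing $(x_s,y_s)$ and has the following property. For all $n\le T$, all data with $x_s\in\BB$ and $|y_s|\le Y$, and all $u_1,\dots,u_n\in\BB$ of path-length at most $P$,
\[
\sum_{s\le n}\big[(x_s^\top\thh_s-y_s)^2-(x_s^\top u_s-y_s)^2\big]\le \Ot\big(Y^2(d+d^{1/3}T^{1/3}P^{2/3})\big).
\]
\end{lemma}

\paragraph{Sampling by Estimated Gap.} Let $J=\lfloor\log_2(T/b)\rfloor$. For each \emph{level} $j=0,\dots,J$, put $\eps_j=2^{-j}$, $q_j=2^j/(2^{J+1}-1)$ and $n_j=q_jT$. Then
\begin{equation}\label{eq:q}
\sum_jq_j=1,\qquad \frac{b}{2T}\le q_j\eps_j\le\frac{2b}{T},\qquad \eps_J\le\frac{2b}T .
\end{equation}
In step $s$, let $A_{s,j}=\{x\in\X:\max_{x'\in\X}(x'-x)^\top\thh_s\le2\eps_j\}$. Let $\pi_{s,j}$ be a distribution on $A_{s,j}$ with
\begin{equation}\label{eq:design}
\max_{x\in A_{s,j}}(x^\top w)^2\le 2d\,\E_{x\sim\pi_{s,j}}(x^\top w)^2\qquad\text{for all }w\in\R^d.
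\end{equation}
It exists by Lemma~\ref{lem:cited}(a). The main round draws $j_s\sim q$ and pulls $x_s\sim\pi_{s,j_s}$.

\paragraph{Audits.} Let $\mathcal L=\{1,2,4,\dots\}\cap[1,T]$. For each $\ell\in\mathcal L$, step $s$ opens an \emph{audit of type} $(j_s,\ell)$ with probability $1/\ell$. This audit pulls $x_s$ once in each of the next $2\ell$ steps, and is then complete. Let $Y_1$ and $Y_2$ be the sums of $(r_t-x_s^\top\thh_s)/\sqrt\ell$ over its first $\ell$ pulls and its last $\ell$ pulls. Its \emph{flag} and its \emph{score} are
\[
F=\one\{\max(|Y_1|,|Y_2|)>\kappa+2\},\qquad Z=(1-F)\,Y_1Y_2 .
\]
The flag detects a large prediction error. The score estimates $\ell$ times the square of a small one, and does not require the noise variance.

An audited arm may become poor during a long audit, so each type keeps a \emph{cost counter}. An audit pull in round $t$ of step $s'$ adds $r_{t_{s'}}-r_t$ to the counter of its type. If the counter exceeds $\iota^3b$ at the end of a step, the type receives a \emph{strike}: its open audits are discarded and its counter is reset to zero. After $3\iota$ strikes the type \emph{retires}, and opens no further audits in this epoch.

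\paragraph{Restarted Strategy.} Let $K=b^2/(dT)$, so that $K\ge1$. An \emph{alarm} occurs when the data of the current epoch satisfy one of these conditions.
\begin{itemize}
\item[(A1)] More than $K$ completed audits have $F=1$.
\item[(A2)] The scores of some type $(j,\ell)$ sum to more than $K+15\iota\sqrt{n_j/\ell}$.
\item[(A3)] The variance is known, and for some level $j$,
\[
U_j:=\sum_{s:j_s=j}\big[(r_{t_s}-x_s^\top\thh_s)^2-\varsigma^2\big]>K+15\iota\sqrt{n_j}.
\]
\end{itemize}
Algorithm~\ref{alg} assembles the parts.

\begin{algorithm}[t]
\caption{RestartAudit (stopped after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE arm set $\X$, horizon $T$, initial budget $B\in[d\sqrt T,T]$
\STATE Set $b=B$ and start an epoch
\FOR{each step $s$}
\STATE Obtain $\thh_s$, and draw $j_s\sim q$ and $x_s\sim\pi_{s,j_s}$
\STATE For each unretired type $(j_s,\ell)$, open an audit with probability $1/\ell$
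\STATE Pull $x_s$ and pass $(x_s,r_{t_s})$ to the forecaster
\STATE Make one pull for each open audit from an earlier step
\STATE Update the flags, scores, cost counters and strikes
\IF{an alarm occurs and $2b\le T$}
\STATE Double $b$, erase all other state, and start a new epoch
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
We first bound the regret of one epoch and then that of the whole horizon. Write
\[
\Gamma_b(P)=d^{4/5}P^{2/5}b^{-3/5}+dP/b .
\]

\begin{theorem}\label{thm:epoch}
With probability at least $1-1/T$, every epoch satisfies the following, where $b$ is its budget.
\begin{itemize}
\item[(i)] Its dynamic regret is $\Ot(b+P_T+T\,\Gamma_b(P_T))$. If the variance is known, its dynamic regret is also $\Ot(b+P_T+T(d^2/b)^{1/3})$.
\item[(ii)] If it ends with a restart, then $b\le\Ot(\mathsf M(P_T))$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:upper}
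For every arm set, every reactive environment and every $B\in[d\sqrt T,T]$, with probability at least $1-1/T$, RestartAudit satisfies
\[
\DReg_T\le\Ot\big(\Phi_B(P_T)\big).
\]
If the variance is known, the same holds with $\Psi_B$ in place of $\Phi_B$.
\end{theorem}

\begin{remark}
The exponent $2/5$ arises as follows. A budget $B$ buys $n=B/\eps$ pulls of arms with estimated gap $\eps$. If one of these arms is in fact better by $\eps$ throughout, the squared errors on those pulls sum to at least about $n\eps^2/d$. Audits of length $\ell$ measure this sum with a random error $\sqrt{n/\ell}$, and a reactive parameter can bias the measurement by $\sqrt\ell P$. The best $\ell$ gives accuracy $n^{1/4}P^{1/2}$. This equals $n\eps^2/d$ at $\eps=d^{4/5}P^{2/5}B^{-3/5}$.
\end{remark}

\subsection{The Limits of Adapting to Unknown Non-stationarity}
Fix an algorithm. Let $\RR(P)$ be the supremum of its expected dynamic regret over all arm sets and all reactive environments with $P_T\le P$ almost surely. Let $\RR^G(P)$ be the same supremum with the noise restricted to be independent $N(0,1)$. Theorem~\ref{thm:upper} gives $\RR\le\Ot(\Phi_B)$ and $\RR^G\le\Ot(\Psi_B)$ for RestartAudit. No algorithm does better.

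\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $d\ge2$. For any algorithm, put $B=\min\{T,\max\{d\sqrt T,\RR(0)\}\}$. Then
\[
\RR(P)\ge c\,\Phi_B(P)\qquad\text{for all }P\ge0 .
\]
The same statement holds with $\RR^G$ and $\Psi_B$ in place of $\RR$ and $\Phi_B$.
\end{theorem}

\begin{corollary}\label{cor}
If the variance is known, RestartAudit with $B=\max\{d\sqrt T,d^{1/5}T^{3/5}\}$ satisfies, with probability at least $1-1/T$,
\[
\DReg_T\le\Ot\big(d\sqrt T+d^{1/5}T^{3/5}+d^{2/3}T^{2/3}P_T^{1/3}\big).
\]
Conversely, let $d\ge2$ and $\Lambda\ge1$. If an algorithm has $\RR^G(P)\le A+\Lambda d^{2/3}T^{2/3}P^{1/3}$ for all $P$, then $A=\Omega(d\sqrt T+\Lambda^{-9/5}d^{1/5}T^{3/5})$.
\end{corollary}

\begin{remark}
The other two consequences in the introduction follow by substitution. For $B=d\sqrt T$ and $P=1$, the third summand in~\eqref{eq:Phi} is $d^{1/5}T^{7/10}$. For $B=(dT)^{2/3}$, which is the minimax rate at $P=1$, we have $\Phi_B(P)=O(\mathsf M(P))$ on $1\le P\le\sqrt{dT}$. Beyond that range, the last summand exceeds $d^{2/3}T^{2/3}P^{1/3}$ by the factor $(P/\sqrt{dT})^{2/3}$.
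\end{remark}

\section{Analysis}\label{sec:analysis}
This section proves the results in the order in which they were stated.

\subsection{Proof of Lemma~\ref{lem:forecast}}
\begin{proof}
Let $T\le2^h<2T$, and set $u_s=u_n$ for $s>n$. For a dyadic subinterval $I$ of $[1,2^h]$, let $P_I$ be the path-length of $(u_s)_{s\in I}$.

\emph{One interval.} Fix $I$ of length $H=2^k$. Consider vectors $W$ that consist of a block $W^0\in\R^d$ and a block $W^{I'}\in\R^d$ for each dyadic $I'\subseteq I$. For $s\in I$, define
\[
M_sW=W^0+\sqrt{d/H}\sum_{I'\ni s}W^{I'},\qquad \phi_s=M_s^\top x_s,\qquad V_s=\mathrm{Id}+\sum_{s'\in I,\,s'\le s}\phi_{s'}\phi_{s'}^\top .
\]
We run an online Newton step~\citep{HAK07}, started at zero. It outputs $M_sW_s$, computes $e_s=\phi_s^\top W_s-y_s$, and lets $W_{s+1}$ be the $V_s$-norm projection of $W_s-e_sV_s^{-1}\phi_s$ onto $\{W:M_{s+1}W\in\BB\}$. No projection is made after the last element of $I$.

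Every proper suffix of $I$ is a disjoint union of at most $k$ dyadic intervals. Build $W_*$ by setting $W_*^0=u_{\min I}$ and, for each later $s\in I$, adding $\sqrt{H/d}\,(u_s-u_{s-1})$ to the blocks that make up the suffix starting at $s$. Then $M_sW_*=u_s\in\BB$ for all $s\in I$, and $\|W_*\|^2\le1+kHP_I^2/d$ by the triangle inequality. Projection does not increase the distance to $W_*$, so expanding the update gives
\[
e_s^2-(x_s^\top u_s-y_s)^2\le\|W_s-W_*\|_{V_{s-1}}^2-\|W_{s+1}-W_*\|_{V_s}^2+e_s^2\|\phi_s\|^2_{V_s^{-1}} .
\]
Also $\|\phi_s\|^2_{V_s^{-1}}\le\log(\det V_s/\det V_{s-1})$. Hence the regret on any prefix of $I$ is at most $\|W_*\|^2+(1+Y)^2\log\det V$, where $V$ is the last matrix.

Use Fischer's determinant inequality to separate the block $W^0$, and apply $\log\det(\mathrm{Id}+A)\le\tr A$ to the remaining blocks. This gives $\log\det V\le d\log(1+H)+d(k+1)$. So the regret on $I$ is $\Ot(Y^2d)$ whenever $|I|P_I^2\le d^2$.

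\emph{All intervals.} Starting from $[1,2^h]$, bisect every interval with $|I|P_I^2>d^2$. The number of bisected intervals of length $H$ is at most
\[
\min\{2T/H,\ P\sqrt H/d\}\le(2T)^{1/3}(P/d)^{2/3}.
\]
We obtain a partition into $N\le1+h(2T)^{1/3}(P/d)^{2/3}$ intervals, each with $|I|P_I^2\le d^2$.

For $k=0,\dots,h$, let expert $k$ run the above method on consecutive intervals of length $2^k$. The losses are $\frac1{2(1+Y)^2}$-exp-concave on $\BB$. Aggregating the experts by Lemma~\ref{lem:cited}(b) costs $\Ot(Y^2N)$ against the sequence of experts that follows the partition. The total regret is $\Ot(Y^2dN)$, as claimed.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:epoch} and~\ref{thm:upper}}
We use the time-uniform inequalities (C1)--(C3) of Lemma~\ref{lem:conc}. They are applied to $O(T\log^3T)$ processes, indexed by epochs, types, steps and rounds. The definition of none of these processes involves $P_T$. For large $C_0$ all the inequalities hold together with probability at least $1-1/T$, and we work on that event. In particular, $|\eta_t|\le\kappa$ for all $t$.

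Fix an epoch and write $P=P_T$. By (C1), each type $(j,\ell)$ opens
\begin{equation}\label{eq:count}
\text{at most }2\iota\text{ audits in any }2\ell+1\text{ consecutive steps, and at most }2n_j/\ell+\iota\text{ in total.}
\end{equation}
A step therefore has $\Ot(1)$ rounds. We may ignore a final step interrupted by the horizon, so sums over $s$ run over the finished steps of the epoch.

Let $\E_s$ condition on everything before the draws of step $s$, including $\theta_{t_s}$. Define
\[
g_s=x_s^\top(\theta_{t_s}-\thh_s),\qquad E_j=\sum_s\E_s\big[\one\{j_s=j\}\,g_s^2\big].
\]
Call level $j$ \emph{inaccurate} at step $s$ if $\max_{x\in A_{s,j}}|x^\top(\theta_{t_s}-\thh_s)|>\eps_j/2$. Let $i_s$ be the smallest inaccurate level below $J$, or $J$ if there is none. Let $N_j$ be the number of steps with $i_s=j$.

\begin{lemma}\label{lem:gap}
Every $x\in A_{s,j}$ has $\Delta_{t_s}(x)\le4\eps_j+4\eps_{i_s}$. For $j<J$, we have $\eps_jN_j\le16\,dTE_j/b$.
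\end{lemma}
\begin{proof}
Let $x^*$ be optimal in round $t_s$. We show by induction on $j\le i_s$ that $x^*\in A_{s,j}$ and that all gaps in $A_{s,j}$ are at most $4\eps_j$. This is clear for $A_{s,0}=\X$. For $1\le j\le i_s$, level $j-1$ is accurate. Thus true and estimated differences between arms of $A_{s,j-1}$ agree within $\eps_{j-1}=2\eps_j$. That set contains $x^*$ and the estimated best arm, so both claims follow for $j$. For $j>i_s$, use $A_{s,j}\subseteq A_{s,i_s}$.

If $i_s=j<J$, then by~\eqref{eq:design} step $s$ contributes at least $q_j\eps_j^2/(8d)$ to $E_j$. Now apply~\eqref{eq:q}.
\end{proof}

We next describe what an audit measures. Consider an audit of type $\tau=(j,\ell)$ opened at step $s$. Let $\delta$ be the path-length from round $t_s$ to its last pull. Let $\xi_1,\xi_2$ be the sums of $\eta_t/\sqrt\ell$ over the pulls it has made in its two halves. By (C2), $|\xi_1|,|\xi_2|\le\kappa$. Put
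\begin{gather*}
a=\sqrt\ell\,g_s,\qquad v=\min\{1,\sqrt\ell\,\delta\},\qquad \chi=\one\{|a|>3\kappa\},\\
\beta=(1-\chi)a^2,\qquad D=(1-\chi)\big(a\xi_1+(a+\xi_1)\xi_2\big).
\end{gather*}
Write $\sum_\tau$ for a sum over the completed audits of type $\tau$. By~\eqref{eq:count} and the limit on strikes, only $O(\iota^2)$ audits of a type are opened but not completed. Each of $\beta$, $\chi$ and $|D|$ is $O(\iota)$. So including the uncompleted audits changes a sum of these quantities by $O(\iota^3)$.

\begin{lemma}\label{lem:audit}
Every completed audit satisfies
\begin{equation}\label{eq:single}
F\le\beta+\chi+v,\qquad \chi\le F+v,\qquad |Z-\beta-D|\le O(\iota)(F+v).
\end{equation}
Every type $\tau=(j,\ell)$ satisfies
\begin{equation}\label{eq:sums}
\textstyle\sum_\tau v\le\min\{2\iota\sqrt\ell P,\ 2n_j/\ell+\iota\},\qquad \big|\sum_\tau D\big|\le15\iota\sqrt{n_j/\ell}+O(\iota^3).
\end{equation}
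\end{lemma}
\begin{proof}
The quantities $|Z|$, $\beta$ and $|D|$ are $O(\iota)$, so~\eqref{eq:single} is trivial when $v=1$. Suppose $v<1$. Then $|Y_i-a-\xi_i|\le v$ for $i=1,2$. If $F=1$, then $|a|>1$, which gives the first inequality. If $\chi=1$, then $|Y_1|>2\kappa-1\ge\kappa+2$, which gives the second. The third is trivial if $F=1$. If $F=0$, then $\chi=0$ and $\beta+D=(a+\xi_1)(a+\xi_2)$. This differs from $Z=Y_1Y_2$ by at most $(2\kappa+5)v$.

By~\eqref{eq:count}, each movement of the parameter enters $\delta$ for at most $2\iota$ audits of the type. So their values of $\delta$ sum to at most $2\iota P$. This and~\eqref{eq:count} give the bound on $\sum_\tau v$.

The sum of $D$ over all opened audits of the type has the form $\sum_tc_t\eta_t$. Here $c_t=(1-\chi)a/\sqrt\ell$ on first-half pulls, $c_t=(1-\chi)(a+\xi_1)/\sqrt\ell$ on second-half pulls, and $c_t=0$ otherwise. Each $c_t$ is $\mathcal F_t$-measurable, and $\sum_tc_t^2\le25\kappa^2(2n_j/\ell+\iota)$. By (C2), the sum has absolute value at most $10\iota\sqrt{2n_j/\ell+\iota}$.
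\end{proof}

The next lemma shows that an alarm certifies drift, and that the absence of alarms certifies accuracy.

\begin{lemma}\label{lem:alarm}
Let $E^*=d+d^{1/3}T^{1/3}P^{2/3}$.
\begin{itemize}
\item[(i)] If the epoch ends with a restart, then $K\le\Ot(E^*)$.
\item[(ii)] If $2b\le T$, $\ell\in\mathcal L$, and no type $(j,\ell')$ with $\ell'\le\ell$ retires, then $E_j\le\Ot(K+\sqrt{n_j/\ell}+\sqrt\ell P)$.
\item[(iii)] If $2b\le T$ and the variance is known, then $E_j\le\Ot(K+\sqrt{n_j})$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\widehat E_j=\sum_{s:j_s=j}g_s^2$. This sum has at most $2n_j+\iota$ terms by (C1). If the variance is known, expand $(g_s+\eta_{t_s})^2$ in $U_j$, and apply (C2) with $\lambda=1/2$ and (C3). This yields
\begin{equation}\label{eq:U}
|U_j-\widehat E_j|\le\widehat E_j/2+15\iota\sqrt{n_j}+O(\iota^2).
\end{equation}

(i) Lemma~\ref{lem:forecast} with $u_s=\theta_{t_s}$ gives $\sum_s(g_s^2+2g_s\eta_{t_s})\le\Ot(E^*)$. By (C2) with $\lambda=1/2$, we get $\sum_sg_s^2\le\Ot(E^*)$. By (C1), also $E_j\le\Ot(E^*)$.

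We have $\beta+\chi\le\ell g_s^2$, and given $(j_s,x_s)$ an audit opens with probability at most $1/\ell$. Thus (C1) gives $\sum_\tau(\beta+\chi)\le2E_j+O(\iota^2)$. Since $\min\{\sqrt\ell P,T/\ell\}\le T^{1/3}P^{2/3}$, \eqref{eq:sums} gives $\sum_\tau v\le\Ot(E^*)$. Now~\eqref{eq:single}--\eqref{eq:U} imply
\[
\textstyle\sum_\tau F\le\Ot(E^*),\qquad \sum_\tau Z\le\Ot(E^*)+15\iota\sqrt{n_j/\ell},\qquad U_j\le\Ot(E^*)+15\iota\sqrt{n_j}.
\]
There are $O(\iota^2)$ types, so each of (A1)--(A3) forces $K\le\Ot(E^*)$.

(ii) No alarm occurred before the last step, and a step completes at most one audit of each type. So the statistics in (A1)--(A3) exceed their thresholds by at most $\Ot(1)$. By Lemma~\ref{lem:audit},
\begin{equation}\label{eq:cert}
\sum\nolimits_{(j,\ell)}\beta+\sum_{\ell'\le\ell}\sum\nolimits_{(j,\ell')}\chi\le\Ot\big(K+\sqrt{n_j/\ell}+\sqrt\ell P\big).
\end{equation}
For every $g$ with $|g|\le2$, we have
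\[
g^2\le g^2\,\one\{\sqrt\ell|g|\le3\kappa\}+\sum_{\ell'\in\mathcal L,\ \ell'\le\ell}\frac{18\kappa^2}{\ell'}\,\one\{\sqrt{\ell'}|g|>3\kappa\}.
\]
Indeed, if the first indicator is zero, take the smallest $\ell'$ with $\sqrt{\ell'}|g|>3\kappa$. Then $\ell'\ge2$, and minimality gives $g^2\le18\kappa^2/\ell'$.

Put $g=g_s$, multiply by $\one\{j_s=j\}$ and apply $\E_s$. None of the types involved has retired, so given $j_s=j$ an audit of type $(j,\ell')$ opens with probability exactly $1/\ell'$. The right side is therefore the expected contribution of the audits opened at step $s$ to $\sum\beta+18\kappa^2\sum\chi$, over the types in~\eqref{eq:cert}. Sum over $s$, and apply (C1) and~\eqref{eq:cert}.

(iii) As in (ii), $U_j\le K+15\iota\sqrt{n_j}+\Ot(1)$. Then~\eqref{eq:U} bounds $\widehat E_j$, and (C1) bounds $E_j$.
\end{proof}

It remains to show that audits are cheap, and that the types we need do not retire.

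\begin{lemma}\label{lem:cost}
Let $R_{\rm main}=\sum_s\Delta_{t_s}(x_s)$.
\begin{itemize}
\item[(i)] The total regret of the audit pulls is $\Ot(b+P+R_{\rm main})$.
\item[(ii)] If $\ell P\le b$, and $\eps_iN_i\le T\eps_j$ for all $i<j$, then type $(j,\ell)$ does not retire.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a type, and let $k_s\le2\iota$ be the number of its pulls in step $s$. This number is determined before the step. For an interval $S$ of steps, let $R(S)$ be the regret of these pulls, and let $C(S)$ be the amount they add to the counter.

Write $\mu_t^*=\max_{x\in\X}x^\top\theta_t$. A pull in round $t$ of step $s$ adds
\[
r_{t_s}-r_t=\Delta_t(X_t)-\Delta_{t_s}(x_s)+(\mu^*_{t_s}-\mu^*_t)+(\eta_{t_s}-\eta_t).
\]
The term $|\mu^*_{t_s}-\mu^*_t|$ is at most the path-length within the step. The squared coefficients of the noise variables sum to at most $4\iota^2T$. Applying (C2) at both ends of $S$ bounds the total noise by $4\kappa\iota\sqrt T\le\iota^2b$. Hence
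\begin{equation}\label{eq:cost}
\Big|C(S)-R(S)+\sum_{s\in S}k_s\Delta_{t_s}(x_s)\Big|\le2\iota P+\iota^2b .
\end{equation}

(i) The counter is reset at most $3\iota$ times and never exceeds $\iota^3b+\Ot(1)$. Thus $C(S)\le\Ot(b)$ when $S$ is the whole epoch. Apply~\eqref{eq:cost} and sum over the types.

(ii) Let $S$ run from just after a reset, or from the start of the epoch, to the next strike. Then $C(S)>\iota^3b$. An audit opened at step $s$ has regret at most $2\ell(\Delta_{t_s}(x_s)+2\delta)$. Since $\sum\delta\le2\iota P$ and $\ell P\le b$, \eqref{eq:cost} gives
\[
\iota^3b<2\sum\ell\Delta_{t_s}(x_s)+(10\iota+\iota^2)b,
\]
where the sum is over the audits that pull during $S$. It follows that $\sum\min\{b,\ell\Delta_{t_s}(x_s)\}\ge b$ over these audits.

A strike discards all open audits, so different strikes involve different audits. Apply (C1) to $\min\{b,\ell\Delta_{t_s}(x_s)\}$ times the indicator that step $s$ opens an audit of this type. By Lemma~\ref{lem:gap}, the number of strikes is at most
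\[
\iota+\frac{8q_j}{b}\sum_s(\eps_j+\eps_{i_s})\le\iota+\frac{8q_j}{b}\Big(2T\eps_j+\sum_{i<j}\eps_iN_i\Big)\le\iota+16(j+2)<3\iota.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
Part (ii) follows from Lemma~\ref{lem:alarm}(i), because $b=\sqrt{dTK}$ and $\sqrt{dTE^*}\le\mathsf M(P)$.

For part (i) we may assume $2b\le T$, since the regret is always at most $2T$. By Lemma~\ref{lem:cost}(i), it suffices to bound $R_{\rm main}$. By (C1) and~\eqref{eq:q}, we have $\sum_s\eps_{j_s}\le\Ot(b)$ and $T\eps_J\le2b$. So Lemma~\ref{lem:gap} gives, for every $\eps>0$,
\begin{equation}\label{eq:main}
R_{\rm main}\le\Ot(b)+4T\eps+4\sum_{j<J:\ \eps_j\ge\eps}\eps_jN_j .
\end{equation}

The first bound in (i) is trivial if $P>b$, so let $P\le b$. Let $\ell_j$ be the largest element of $\mathcal L$ not exceeding $\max\{1,\sqrt{n_j}/P\}$, where the ratio is infinite if $P=0$. Then $\ell_jP\le\max\{P,\sqrt T\}\le b$, and
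\[
\sqrt{n_j/\ell_j}+\sqrt{\ell_j}P\le O\big(1+n_j^{1/4}P^{1/2}+P\big).
\]
Put $\bar\eps=b/T+\Gamma_b(P)$. Suppose that $j<J$, that $\eps_j\ge\bar\eps$, and that no type $(j,\ell)$ with $\ell\le\ell_j$ retires. Since $n_j\le2b/\eps_j$, Lemmas~\ref{lem:gap} and~\ref{lem:alarm}(ii) give
\begin{equation}\label{eq:level}
\eps_jN_j\le\Ot\Big(b+T\big(d^{4/5}P^{2/5}b^{-3/5}\big)^{5/4}\eps_j^{-1/4}+\frac{dTP}b\Big)\le\Lambda_0T\bar\eps,
\end{equation}
where $1\le\Lambda_0\le\Ot(1)$ does not depend on $j$.

Set $\eps=\Lambda_0\bar\eps$. We prove by induction that $\eps_jN_j\le T\eps$ for all $j<J$ with $\eps_j\ge\eps$. The induction hypothesis gives $\eps_iN_i\le T\eps\le T\eps_j$ for $i<j$. By Lemma~\ref{lem:cost}(ii), no type $(j,\ell)$ with $\ell\le\ell_j$ retires. So~\eqref{eq:level} applies and completes the induction. Now~\eqref{eq:main} gives $R_{\rm main}\le\Ot(b+T\Gamma_b(P))$.

For the second bound, let $P$ be arbitrary and take $\eps=(d^2/b)^{1/3}$. For $j<J$ with $\eps_j\ge\eps$, Lemmas~\ref{lem:gap} and~\ref{lem:alarm}(iii) give
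\[
\eps_jN_j\le\Ot\big(b+dT/\sqrt{b\eps_j}\big)\le\Ot(b+T\eps).
\]
Apply~\eqref{eq:main} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $1+\log_2T$ epochs. By Theorem~\ref{thm:epoch}(ii), each has $B\le b\le B+\Ot(\mathsf M(P))$. The quantities $\Gamma_b(P)$ and $(d^2/b)^{1/3}$ decrease in $b$. Also $P\le2T$ implies $P\le2T^{2/3}P^{1/3}$. Summing Theorem~\ref{thm:epoch}(i) over the epochs and using $\DReg_T\le2T$ gives $\Ot(\Phi_B(P))$.

For known variance, we use the following notation, which we also need later:
\begin{equation}\label{eq:yz}
y=dP/B,\qquad z=(d^2/B)^{1/3}\le1,\qquad\text{so that}\qquad d^{4/5}P^{2/5}B^{-3/5}=y^{2/5}z^{3/5}.
\end{equation}
The last quantity lies between $y$ and $z$. Hence $\min\{\Gamma_B(P),z\}\le2\min\{y^{2/5}z^{3/5},z\}$, and the two bounds of Theorem~\ref{thm:epoch}(i) together give $\Ot(\Psi_B(P))$.
\end{proof}

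\subsection{Proof of Theorem~\ref{thm:lower}}
Let $p=d-1$, and take the arm set
\[
\X=\{0\}\cup\{(1,v)/\sqrt2:\ v\in\R^p,\ \|v\|_2=1\}.
\]
For $d=2$ it has three arms. Call the nonzero arms \emph{risky}. We use either standard Gaussian noise or \emph{binary} rewards $r_t\in\{-1,1\}$. Both satisfy the noise assumption, the latter by Hoeffding's lemma.

\begin{lemma}\label{lem:hide}
There is an absolute constant $C$ with the following property. Fix one of the two noise models, and an algorithm with expected regret at most $B$ on all stationary instances in that model. Let $0<\eps\le1/4$ and $B\eps\ge d^2$. Suppose that either
\begin{itemize}
\item[(a)] $P\ge CB^{3/2}\eps^{5/2}/d^2$ and $B\eps^3\le d^2/C$, or
\item[(b)] the rewards are binary and $P\ge CB\eps/d$.
\end{itemize}
Then some reactive environment in that model, with $P_T\le P$, forces expected regret at least $\eps T/128$.
\end{lemma}

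\begin{proof}
Put $\sigma=\eps/\sqrt p$, $\gamma=\eps/32$ and $n=\lceil4B/\gamma\rceil=\Theta(B/\eps)$. Let $\rho=1/(8\sqrt n)$ in case (a), and $\rho=0$ in case (b). Since $n\eps^2\ge128$, we have $\rho\le\gamma$. In case (a) we also have $\sigma^2\le\rho$ for large $C$, because $n\sigma^4=O(B\eps^3/d^2)$.

In the stationary instance $\theta^0=\sqrt2(-\gamma,0)$, every risky pull costs $\gamma$. By Markov's inequality, the algorithm makes $n$ or more risky pulls there with probability at most $1/4$.

\medskip\noindent\emph{The process.} Let $\nu$ be $N(0,\sigma^2\mathrm{Id})$ conditioned on $[-\sigma,\sigma]^p$. It has mean zero and is supported in the ball of radius $\eps$. Its covariance has trace at least $\eps^2/4$, since a standard normal conditioned on $[-1,1]$ has variance $0.29\ldots$

The environment holds a hidden vector $u\sim\nu$ and a center $w$, initially zero. It plays
\[
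\theta_t=\sqrt2\,(-\gamma,\ u-w),
\]
so the risky arm $v$ has mean reward $-\gamma+v^\top(u-w)$. Let $m$ and $\Sigma$ be the mean and covariance of the current $u$, given the arms and rewards observed so far. After each risky pull the environment updates $m$ and $\Sigma$, and then applies two rules in order.
\begin{enumerate}
\item \emph{Recenter.} If $\|m-w\|>\rho$, it pays a charge of $\sqrt2\|m-w\|$ and sets $w=m$.
\item \emph{Redraw.} If $\tr\Sigma<\eps^2/8$, it pays a charge of $5\eps$, draws a fresh $u\sim\nu$, and sets $w=0$. The conditional law of $u$ is then $\nu$ again.
\end{enumerate}
The center, the charges and the redraw times are functions of the observed history. Before every round,
\begin{equation}\label{eq:inv}
\|u\|,\|w\|\le\eps,\qquad\|m-w\|\le\rho,\qquad\tr\Sigma\ge\eps^2/8 .
\end{equation}
Thus $\theta_t\in\BB$, and the path-length is at most the total charge. We first analyze this process without a limit on the charges.

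\medskip\noindent\emph{Every round is costly.} Condition on the observed history. The learner's arm is then independent of $u$. Its expected reward is either $0$ or $-\gamma+v^\top(m-w)\le0$. The best arm earns at least $\|u-w\|-\gamma$, and by~\eqref{eq:inv},
\[
\E\|u-w\|\ge\frac{\E\|u-w\|^2}{2\eps}\ge\frac{\tr\Sigma}{2\eps}\ge\frac\eps{16}.
\]
So the conditional expected regret of each round is at least $\eps/32$.

\medskip\noindent\emph{The observations look stationary.} Condition on the history and on a risky arm $v$, and let $\zeta=v^\top(u-w)$. We bound the $\chi^2$-divergence of the law of the reward from its law under $\theta^0$.

For binary rewards it equals $(\E\zeta)^2/(1-\gamma^2)\le2\rho^2$. For Gaussian noise it equals $\E e^{\zeta\zeta'}-1$, where $\zeta'$ is an independent copy of $\zeta$. Since $|\zeta\zeta'|\le1$, the inequality $e^x\le1+x+x^2$ bounds this by
\[
(\E\zeta)^2+(\E\zeta^2)^2\le\rho^2+(\rho^2+\sigma^2)^2\le5\rho^2 .
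\]
The zero arm has the same reward law in both environments.

Stop the history at the $n$th risky pull or at round $T$, whichever comes first. By the chain rule and $\mathrm{KL}\le\chi^2$, the two laws of the stopped history have KL divergence at most $5n\rho^2\le5/64$. By Pinsker's inequality, their total variation distance is below $1/4$. Hence, in the reactive process, there are fewer than $n$ risky pulls with probability at least $1/2$.

\medskip\noindent\emph{The conditional mean moves slowly.} Both likelihoods are log-concave in $u$. So the conditional density of $u$ is always $e^{-\|u\|^2/(2\sigma^2)}$ times a log-concave function, and Lemma~\ref{lem:cited}(c) gives $\Sigma\preceq\sigma^2\mathrm{Id}$. Let $m^+$ and $\Sigma^+$ be the moments after a risky pull $v$ with reward $r$, before the two rules are applied. Given the past and $v$, we claim that
\begin{equation}\label{eq:move}
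\E m^+=m,\qquad \E\|m^+-m\|^2\le2\sigma^4,\qquad\E\tr\Sigma^+\ge\tr\Sigma-2\sigma^4 .
\end{equation}
The first claim is the tower rule. The third follows from the second by the law of total variance.

For the second claim with binary rewards, Bayes' rule gives $m^+-m=r\Sigma v/(1+r\bar r)$. Here $\bar r=-\gamma+v^\top(m-w)$ has $|\bar r|\le1/64$, so the claim holds. With Gaussian noise, differentiating Bayes' rule gives $\partial m^+/\partial r=\Sigma^+v$. Thus $m^+$ is a $\sigma^2$-Lipschitz function of $r$. Comparing two independent copies of $r$ gives $\E\|m^+-m\|^2\le\sigma^4\operatorname{Var}(r)\le2\sigma^4$.

\medskip\noindent\emph{The charges are small.} Consider the charges caused by the first $n$ risky pulls.

In case (a), $\|m-w\|^2$ starts at zero, and by~\eqref{eq:move} each pull raises its expectation by at most $2\sigma^4$. A recentering over a distance $x$ lowers it by $x^2\ge\rho x$, and a redraw does not raise it. So the expected recentering charge is at most
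\[
2\sqrt2\,n\sigma^4/\rho=O(n^{3/2}\sigma^4)=O(B^{3/2}\eps^{5/2}/d^2).
\]
In case (b), $w=m$ before every pull, so the expected recentering charge is at most $2n\sigma^2=O(B\eps/d)$.

In both cases $\tr\Sigma$ stays in $[0,\eps^2]$, and each redraw raises it by at least $\eps^2/8$. By~\eqref{eq:move}, the expected number of redraws is at most $8+16n\sigma^4/\eps^2$. Their expected charge is $O(\eps+B\eps^2/d^2)$, which is $O(B\eps^2/d^2)$ because $B\eps\ge d^2$. This is dominated by each of the two bounds above. For large $C$, the expected total charge is therefore at most $P/4$.

By Markov's inequality, these charges exceed $P$ with probability at most $1/4$. Combining this with the bound on the number of risky pulls, the total charge over all $T$ rounds is at most $P$ with probability at least $1/4$.

\medskip\noindent\emph{Enforcing the budget.} The actual environment follows the process until an update would take the total charge above $P$. It skips that update and keeps its parameter fixed from then on. Thus $P_T\le P$ surely. The event that it still follows the process in round $t$ is determined by the observed history, and has probability at least $1/4$. On that event the conditional expected regret is at least $\eps/32$. Gaps are never negative, so the total is at least $\eps T/128$.
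\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first recall the block argument of~\citep{CSZ19}. Let $H=\min\{T,\max\{d^2,\lceil(dT/P)^{2/3}\rceil\}\}$, with $H=T$ if $P=0$. Apply Lemma~\ref{lem:cited}(d) successively to $\lfloor T/H\rfloor$ blocks of length $H$, treating earlier blocks as the learner's internal randomness. Keep the last parameter in any leftover rounds. The path-length is zero if $H=T$, and at most $dT/H^{3/2}\le P$ otherwise. Hence
\begin{equation}\label{eq:classical}
\RR(P)\ge\RR^G(P)\ge\Omega(dT/\sqrt H)\ge\Omega(\min\{T,\mathsf M(P)\}).
\end{equation}

The next observations apply to both $\RR$ and $\RR^G$, each with its own $B$. Monotonicity in $P$ and~\eqref{eq:classical} give the lower bound $\Omega(B)$. The theorem is trivial if the stationary regret exceeds $T$, so we may assume that it is at most $B$.

Use the notation~\eqref{eq:yz}, and let $c_1>0$ be a small absolute constant. The choice $\eps=c_1\min\{y^{2/5}z^{3/5},z\}$ satisfies condition (a) of Lemma~\ref{lem:hide}. If $B\eps\ge d^2$, that lemma gives regret $\Omega(\eps T)$ under Gaussian noise. Otherwise $\eps T<d^2T/B\le d\sqrt T$, and~\eqref{eq:classical} gives the same conclusion. All terms of $\Psi_B$ are now accounted for, which proves the claim for $\RR^G$.

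For $\RR$, we also use binary rewards and $\eps=c_1\min\{y,1\}$, which satisfies condition (b). The same dichotomy gives regret $\Omega(T\min\{y,1\})$. Since $y^{2/5}z^{3/5}$ lies between $y$ and $z$,
\[
\max\big\{\min\{y^{2/5}z^{3/5},z\},\ \min\{y,1\}\big\}\ge\tfrac12\min\{1,\ y^{2/5}z^{3/5}+y\}.
\]
This accounts for the remaining terms of $\Phi_B$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Let $B_0=d^{1/5}T^{3/5}$. In the notation~\eqref{eq:yz},
\begin{equation}\label{eq:cor}
T\min\{y^{2/5}z^{3/5},z\}\le Ty^{1/3}z^{2/3}=(B_0/B)^{5/9}\,d^{2/3}T^{2/3}P^{1/3},
\end{equation}
with equality when $y=z$. For $B\ge B_0$, the upper bound follows from Theorem~\ref{thm:upper}.

For the converse, take $B$ from the Gaussian part of Theorem~\ref{thm:lower}. At $P=0$ we get $A\ge cB\ge cd\sqrt T$. At the value of $P$ with $y=z$, Theorem~\ref{thm:lower} and~\eqref{eq:cor} give
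\[
cTz\le A+\Lambda(B/B_0)^{5/9}\,Tz .
\]
If $A\ge cTz/2$, then $B\le A/c$ yields $A=\Omega(d^{1/2}T^{3/4})$, and so $A=\Omega(B_0)$. Otherwise $\Lambda(B/B_0)^{5/9}\ge c/2$, and so $A\ge cB=\Omega(\Lambda^{-9/5}B_0)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined, up to logarithmic factors, which dynamic regret guarantees are attainable in linear bandits when the parameter is reactive and its path-length is unknown. Adaptation has a polynomial price in this model, although it has none for parameters fixed in advance. Under standard Gaussian noise the price can be confined to an additive $d^{1/5}T^{3/5}$. Under general sub-Gaussian noise it limits the range of path-lengths on which one algorithm can be optimal.

The results are theoretical, and we did not optimize the logarithmic factors. The lower bounds are worst-case over arm sets. Finding the trade-off for each individual arm set remains open.

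\appendix
\section{Technical Lemmas}\label{app}

\begin{lemma}\label{lem:conc}
Each of the following statements holds for all partial sums simultaneously, with probability at least $1-2e^{-\iota}$.
\begin{itemize}
\item[(C1)] If $Q_s\in[0,L]$ is adapted, with conditional mean $\bar Q_s$ given the past, then $\sum Q_s\le2\sum\bar Q_s+L\iota$ and $\sum\bar Q_s\le2\sum Q_s+2L\iota$.
\item[(C2)] If $c_t$ is $\mathcal F_t$-measurable and $\lambda>0$ is fixed, then $|\sum c_t\eta_t|\le\frac\lambda2\sum c_t^2+\iota/\lambda$. For a fixed $V>0$, the choice $\lambda=\kappa/\sqrt V$ gives $|\sum c_t\eta_t|\le\kappa\sqrt V$ as long as $\sum c_t^2\le V$.
\item[(C3)] If the conditional variance is $\varsigma^2$, $c_t\in\{0,1\}$ is $\mathcal F_t$-measurable, and $V\ge1$ is fixed, then $|\sum c_t(\eta_t^2-\varsigma^2)|\le8\iota\sqrt V$ as long as $\sum c_t\le V$.
\end{itemize}
\end{lemma}
\begin{proof}
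Each statement follows from Ville's inequality, applied to two exponential supermartingales. All expectations below are conditional on the past.

For (C1), scale to $L=1$. Convexity gives $\E e^{Q_s}\le e^{2\bar Q_s}$ and $\E e^{-Q_s}\le e^{-\bar Q_s/2}$. For (C2), use the sub-Gaussian assumption directly.

For (C3), the sub-Gaussian tail bound gives $\E\eta_t^{2k}\le2^{k+1}k!$. So for $|\lambda|\le1/4$,
\[
\E e^{\lambda\eta_t^2}\le1+\lambda\varsigma^2+2\sum_{k\ge2}(2|\lambda|)^k\le e^{\lambda\varsigma^2+16\lambda^2}.
\]
Taking $\lambda=\pm1/(4\sqrt V)$ gives the bound $4(1+\iota)\sqrt V$.
\end{proof}

\begin{lemma}[Published results]\label{lem:cited}\leavevmode
\begin{itemize}
\item[(a)] \emph{Optimal design~\citep{KW60}.} Every nonempty compact $A\subseteq\R^d$ supports a distribution $\pi$ with $\max_{x\in A}(x^\top w)^2\le d\,\E_{x\sim\pi}(x^\top w)^2$ for all $w\in\R^d$.
\item[(b)] \emph{Fixed share~\citep{HW98}.} Consider $k$ experts and at most $T$ rounds of $\alpha$-exp-concave losses. The fixed-share weighted average, with learning rate $\alpha$ and share rate $1/(2T)$, has regret $O(\alpha^{-1}N\log(2kT))$ against every sequence of experts with at most $N$ constant segments, for all $N\ge1$.
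\item[(c)] \emph{Brascamp--Lieb inequality~\citep{BL76}.} A density proportional to $e^{-\|u\|^2/(2\sigma^2)}f(u)$, with $f\ge0$ log-concave, has covariance at most $\sigma^2\mathrm{Id}$.
\item[(d)] \emph{Stationary lower bound~\citep[Theorem~24.2]{LS20}.} Let the arm set be $\BB$, the noise standard Gaussian, and the horizon $H\ge d^2$. For every policy there is a fixed $\theta$ with $\|\theta\|_2^2=d^2/(48H)$ on which the expected regret is at least $d\sqrt H/(16\sqrt3)$.
\end{itemize}
\end{lemma}

\end{document}
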